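\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{{\bf Unique factorization of singular Riesz measures on matrix cones}\\
{\small (Running title: \textbf{Factors of Riesz measures})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small {\bf Abstract}} A Riesz measure on the cone of positive real, complex
or quaternionic $r\times r$ matrices is a convolution of measures of rank one,
attached to the columns of the Cholesky decomposition. We ask when their
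partial convolutions are its only factors. In Gindikin's coordinates
$u_1,\dots,u_r$, we show that this requires that $u_r=0$ and that no two
consecutive positive coordinates lie on one of finitely many explicit
half-lines. These conditions are sufficient when no three consecutive
coordinates are positive. They remain sufficient for longer runs of positive
coordinates, provided that in each such run the ratios are at most $M$ and, of
any two successive differences, one is at least a constant $C(r,M)$ in absolute
value. In every stratum with $u_r=0$, the factorization is therefore unique for
a set of parameters of asymptotic density one.

\section{Introduction}

The Riesz measures $R_s$ of a symmetric cone are defined through their Laplace
transforms by a theorem of Gindikin ([5]), and they generate the Wishart
distributions and their extensions with a vector shape parameter. The parameter
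$s$ is encoded by a vector $u\in\R_+^r$. Hassairi and Lajmi ([8]) cut $u$ into
its maximal runs of positive coordinates, which we call blocks, and describe
$R_s$ as a convolution with one explicit factor for each block. This can be
refined into a convolution with one factor of rank one for each positive $u_i$,
which is the Bartlett decomposition (see Ishi [9], and Graczyk and Ishi [6]).
It is natural to ask whether these factors are intrinsic. Can a singular Riesz
measure be written as a convolution in any other way?

The closest results known to us concern a single column. L\'evy ([11])
discovered that a Wishart matrix with one degree of freedom can be
indecomposable, and this was extended by Shanbhag ([13]) and by Peddada and
Richards ([12]). The fact has recently served to show that such a matrix cannot
be thinned ([3]). Letac and Massam ([10]) use the additivity of ranks in a
convolution one of whose factors is rotation invariant. We know of no
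determination of all the factors of a Riesz measure with two or more columns.

The present paper gives such a determination on the cones of Hermitian matrices
over $\R$, $\mathbb{C}$ or $\mathbb{H}$, of real dimension $d=1,2,4$. Call a
pair $(a,b)$ of positive numbers \emph{resonant} if
\begin{equation}\label{res}
b=\frac d2,\qquad\mbox{or}\qquad
b-a\in\Big\{-\frac d2,-\frac d2+1,\dots,\frac d2\Big\}\ \mbox{ and }\
a+b>\frac d2 .
\end{equation}
When $u_r>0$, or when some pair $(u_i,u_{i+1})$ is resonant, we exhibit factors
which do not come from the Bartlett decomposition. Our main result, Theorem
\ref{main}, is the converse. It needs no assumption on the blocks of length one
or two. In each longer block it assumes that the ratios $u_i/u_j$ are at most
$M$ and that, of any two successive differences, one is at least $C(r,M)$ in
absolute value. Blocks of length two lead to a Hamilton--Jacobi equation, which
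we integrate. Longer blocks are split into short ones by following the mean of
a factor along the exponential family that it generates.

\section{Preliminaries}

We fix the notation, for which the general reference is Faraut and Kor\'anyi
([4]), and we then reduce the problem to the case of one block.

Let $\F$ be $\R$, $\mathbb{C}$ or $\mathbb{H}$, and $d=\dim_\R\F$. Let $V$ be
the space of Hermitian $r\times r$ matrices over $\F$, with identity $e$ and
scalar product $\langle x,y\rangle=\operatorname{Re}\tr(xy)$, and let $\Omega$
be its cone of positive definite elements. We write $\sigma_j$ for the
orthogonal projection of $\F^r$ on the first $j$ coordinates and $P_j(x)$ for
the upper left $j\times j$ block of $x$. If $L$ is lower triangular with
positive diagonal, the generalized power is
$\Delta_s(LL^*)=\prod_iL_{ii}^{2s_i}$.

Gindikin's set $\Xi$ consists of the vectors $s$ of the form
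\[
s_i=u_i+\frac d2\,\#\{j<i:\ u_j>0\},\qquad u\in\R_+^r .
\]
For $s\in\Xi$, the Riesz measure is given by
$\int e^{-\langle\theta,x\rangle}R_s(dx)=\Delta_s(\theta^{-1})$,
$\theta\in\Omega$. This function is a product of powers of principal minors of
$\theta$, and its holomorphic extension to $\Omega+iV$ has no zero.

Put $I=\{i:\ u_i>0\}$. A \emph{block} is a maximal interval of integers
contained in $I$. For $i\in I$, let $\rho_i$ be the image of the measure
\[
\frac{a^{u_i-1}\,da\,dv}{\Gamma(u_i)\,\pi^{(r-i)d/2}},\qquad a>0,\ v\in\F^{r-i},
\]
by $(a,v)\mapsto\ell\ell^*$, where $\ell$ is the column
$(0,\dots,0,\sqrt a,v)$. For $A\subset I$, let $\rho_A$ be the convolution of
the $\rho_i$, $i\in A$. A Gaussian integration shows that $\rho_i$ is the Riesz
measure with parameter $(0,\dots,0,u_i,\frac d2,\dots,\frac d2)$ (see [8],
Theorems 3.2 and 3.4). Hence
\begin{equation}\label{bart}
R_s=\rho_I .
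\end{equation}

A \emph{factorization} of $R_s$ is a pair of positive Radon measures on $V$
with $\mu\star\nu=R_s$. One may always replace it by
$(c\,\delta_a\star\mu,\ c^{-1}\delta_{-a}\star\nu)$ with $c>0$, $a\in V$. We
say that $R_s$ \emph{has unique factorization} if, up to this change, all its
factorizations are of the form $(\rho_A,\rho_{I\setminus A})$.

We can assume that $\mu$ and $\nu$ are carried by $\overline\Omega$. Indeed,
the sum of their supports is dense in the support of $R_s$, which lies in
$\overline\Omega$ and contains $0$. Take $x_j$, $y_j$ in the two supports with
$x_j+y_j\to0$. Since $-y_1\le x_j\le x_j+y_j+x_1$, the sequence $x_j$ has a
limit point $a$. Then $a\in\operatorname{supp}\mu$ and
$-a\in\operatorname{supp}\nu$, and it suffices to translate by $-a$ and $a$. We
set
\[
f(\theta)=\int e^{-\langle\theta,x\rangle}\mu(dx),\qquad
g(\theta)=\int e^{-\langle\theta,y\rangle}\nu(dy),
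\]
so that $f(\theta)g(\theta)=\Delta_s(\theta^{-1})$, and we normalize by
$f(e)=g(e)=1$. Throughout, $X$ and $Y$ are independent, with laws
$e^{-\tr x}\mu(dx)$ and $e^{-\tr y}\nu(dy)$, and $Z=X+Y$.

By the Cholesky decomposition, every $x\in\overline\Omega$ is in a unique way a
sum $\sum_{i\in I(x)}\ell_i(x)\ell_i(x)^*$, where the first nonzero entry of
the column $\ell_i(x)$ is the $i$-th one and is positive. The elements of
$I(x)$ are the \emph{pivots} of $x$, and
$\rk P_j(x)=\#(I(x)\cap[1,j])$. By (\ref{bart}), $I(Z)=I$ almost surely and the
entries of the $\ell_i(Z)$ are independent. The square of the $i$-th entry of
$\ell_i(Z)$ is a gamma variable of shape $u_i$, and the entries below it are
centered Gaussian.

We say that $m\in\{0,\dots,r\}$ is a \emph{cut} of the factorization if
$\rk P_m(X)$ and $\rk P_m(Y)$ are almost surely constant, with sum
$\#(I\cap[1,m])$. A factorization is \emph{tight of size $n$} if $r=n$, all the
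$u_i$ are positive, and $n$ is a cut.

\begin{proposition}\label{cuts}
i) If every $m$ is a cut, there is a fixed set $A\subset I$ such that
$X=\sum_{i\in A}\ell_i(Z)\ell_i(Z)^*$ almost surely, and
$(\mu,\nu)=(\rho_A,\rho_{I\setminus A})$.

ii) Let $m<m'$ be cuts such that $u_{m+1},\dots,u_{m'}$ are positive. There is
a tight factorization with parameters $(u_{m+1},\dots,u_{m'})$ of which $j$ is
a cut if and only if $m+j$ is a cut of $(\mu,\nu)$.
\end{proposition}
\begin{proof}
i) Taking differences of ranks, we see that $I(X)$ and $I(Y)$ are almost surely
constant and form a partition of $I$. The sum of the Cholesky decompositions of
$X$ and $Y$ is then that of $Z$.

ii) Write $x=x'+x''$, where $x'$ gathers the terms of the Cholesky
decomposition with $i\le m$. The matrix $X'+Y'$ has rank at most
$\#(I\cap[1,m])$, and $P_m(X'+Y')=P_m(Z)$ already has this rank. So all the
pivots of $X'+Y'$ are at most $m$, while those of $X''+Y''$ exceed $m$. By
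uniqueness, $Z''=X''+Y''$. Restricting this equality to the rows and columns
$m+1,\dots,m'$ gives the required factorization.
\end{proof}

The next proposition contains the indecomposability of $\rho_i$ for $i<r$, and
so the phenomenon found by L\'evy.

\begin{proposition}\label{zero}
If $u_m=0$, then $m$ and $m-1$ are cuts of every factorization of $R_s$.
\end{proposition}
\begin{proof}
Applying $P_m$, we may suppose that $m=r$. Let $n=\#I$; the case $n=0$ is
trivial. The projection on the coordinates in $I\cup\{r\}$ is injective on the
range of $Z$, which contains the ranges of $X$ and $Y$. We may therefore delete
the other rows and columns without changing the three ranks. Now $Z=TT^*$,
where $T$ consists of an invertible $n\times n$ matrix $T_1$ and of an
independent Gaussian last row $G$. The line $\ker Z$ is spanned by
$(-(T_1^*)^{-1}G^*,1)$, so its law on the projective space of $\F^{n+1}$ is
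absolutely continuous.

Suppose that the events $\rk X=k$ and $\rk Y=l$ have positive probability, with
$k+l>n$. The polynomial $\det(x+y)$ vanishes on the product of the supports of
$X$ and $Y$, hence on the product of their real Zariski closures. The positive
semidefinite elements of rank $k$ of the first closure form a semialgebraic
set, which is a finite union of smooth submanifolds ([1], Chapter 2). One of
these, say $\mathcal X$, is charged by $X$. Choose $\mathcal Y$ in the same
way. On the open subset of $\mathcal X\times\mathcal Y$ where $\rk(x+y)=n$, the
map $(x,y)\mapsto\ker(x+y)$ is smooth.

At any point $(x,y)$ of this set, the ranges of $x$ and $y$ have a common
vector $w\ne0$, because $k+l>n$. When only $x$ varies, $\ker(x+y)$ stays in
$\ker y\subset w^\perp$. When only $y$ varies, it stays in
$\ker x\subset w^\perp$. The differential thus takes its values in the tangent
space of a projective hyperplane, and is nowhere surjective. By Sard's theorem
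the image of the map is a null set. It contains $\ker Z$ with positive
probability, a contradiction.

So the largest values of $\rk X$ and $\rk Y$ have sum at most $n$. Since
\[
\rk X+\rk Y\ge\rk P_{m-1}(X)+\rk P_{m-1}(Y)\ge\rk P_{m-1}(Z)=n,
\]
both assertions follow.
\end{proof}

\section{Description of the factors}

Propositions \ref{cuts} and \ref{zero} leave us with the tight factorizations.
We treat those of size two, then those of any size, and we conclude with the
general Riesz measure.

In size two we use on $\Omega$ the coordinates $(p,q,b)\in\R^2\times\F$ defined
by
\begin{equation}\label{coord}
\xi^*\theta\xi=e^{-p}|\xi_1|^2+e^{-q}|\xi_2-b\xi_1|^2,\qquad\xi\in\F^2,
\end{equation}
in which $\Delta_s(\theta^{-1})=e^{s_1p+s_2q}$, with $s_1=u_1$ and
$s_2=u_2+\frac d2$. The proof below computes the Jacobian of a geodesic flow in
two ways, a device familiar from the theory of isoparametric hypersurfaces
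(Cartan [2]).

\begin{theorem}\label{two}
If $(u_1,u_2)$ is not resonant, then $1$ is a cut of every tight factorization
of size two with these parameters.
\end{theorem}
\begin{proof}
We may suppose that $X$ and $Y$ have rank one, since otherwise one of them is
$0$. By (\ref{coord}), each function $\exp(-\xi^*\theta\xi)$ is annihilated by
\[
\partial_p\Big(\partial_q-\frac d2\Big)-\frac14e^{q-p}\nabla_b^2,
\]
where $\nabla_b^2$ is the Laplacian of $\F=\R^d$. The same is then true of $f$
and $g$. Write $f=e^{(s_1p+s_2q)/2+\psi}$ and $g=e^{(s_1p+s_2q)/2-\psi}$, and
put
\[
\alpha=\frac{u_1}2,\qquad\beta=\frac{u_2}2-\frac d4,\qquad
\kappa=2(\alpha-\beta)=u_1-u_2+\frac d2 .
\]
The sum and the difference of the two equations give
\begin{equation}\label{eik}
\psi_p\psi_q-w=-\alpha\beta,\qquad\mbox{where }
w=\tfrac14e^{q-p}|\nabla_b\psi|^2,
\end{equation}
\begin{equation}\label{lin}
\psi_{pq}-\tfrac14e^{q-p}\nabla_b^2\psi=-\beta\psi_p-\alpha\psi_q .
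\end{equation}
Consider the flow
\[
\dot p=\psi_q,\qquad\dot q=\psi_p,\qquad\dot b=-\tfrac12e^{q-p}\nabla_b\psi,
\]
and let $J(t)$ be its Jacobian determinant at a given initial point. Put
$\tau=\psi_p+\psi_q$ and $v=\psi_p-\psi_q$. Differentiating (\ref{eik}), we
find that $\tau$ and $\nabla_b\psi$ are constant along the flow, and that
$\dot v=-2w$, $\dot w=vw$. By (\ref{lin}), the divergence of the vector field
is
\begin{equation}\label{div}
\dot J/J=-2(\beta\psi_p+\alpha\psi_q)=-(\alpha+\beta)\tau+\frac\kappa2\,v .
\end{equation}

Suppose first that $\nabla_b\psi\ne0$ at some initial point. We mark initial
values with the index $0$ and we put $\omega=(v_0^2+4w_0)^{1/2}>|v_0|$,
\[
c(t)=\cosh\frac{\omega t}2-\frac{v_0}\omega\sinh\frac{\omega t}2,\qquad
h(t)=\frac2\omega\sinh\frac{\omega t}2 .
\]
The function $c$ is positive on $\R$. It has complex zeros, and they are
simple. For this initial point and the nearby ones, the flow is given for all
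real $t$ by $v=-2\dot c/c$, $w=w_0/c^2$ and
\begin{equation}\label{flow}
p=p_0+\frac{\tau t}2+\log c,\qquad q=q_0+\frac{\tau t}2-\log c,\qquad
b=b_0+\dot b_0\,\frac hc .
\end{equation}
Thus (\ref{div}) gives $J(t)=e^{-(\alpha+\beta)\tau t}c(t)^{-\kappa}$. We draw
three conclusions.

a) The derivatives of (\ref{flow}) with respect to the initial point are
$O(1+|t|)$. So $J(t)J(-t)=(c(t)c(-t))^{-\kappa}$ has at most polynomial growth,
and $\kappa\ge0$.

b) Put $C_1=e^{(p-q)/2}=e^{(p_0-q_0)/2}c$ and $N=C_1b\in\R^d$. By
(\ref{flow}), the functions $p+q$, $C_1$ and $N$ are entire in $t$, and so is
their Jacobian determinant with respect to the initial point,
\[
D(t)=-C_1^{d+1}J(t)=\mbox{const}\cdot e^{-(\alpha+\beta)\tau t}\,
c(t)^{d+1-\kappa}\qquad(t\in\R).
\]
Since $1+w_0h^2=c(c+v_0h)$ and $e^{p_0-q_0}|\dot b_0|^2=w_0$, we have
$1+\sum N_i^2=C_1C_2$, where $C_2$ is entire in $t$ and smooth in the initial
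point. Fix a complex zero $t$ of $c$, and differentiate this identity with
respect to the initial point. We get $2\sum N_i\,dN_i=C_2\,dC_1$, where $N\ne0$
because $\sum N_i^2=-1$. Hence $D(t)=0$. The order of this zero is the residue
of $\dot D/D$, which is $d+1-\kappa$. So $\kappa$ is an integer and
$\kappa\le d$.

c) Both $f$ and $g$ are nondecreasing in $p$, so $|\psi_p|\le\alpha$. As
$t\to\pm\infty$, $\psi_p=(\tau+v)/2$ tends to the two distinct numbers
$(\tau\mp\omega)/2$, whose product is $-\alpha\beta$ by (\ref{eik}). Hence
$-\alpha\beta<\alpha^2$, that is $u_1+u_2>\frac d2$.

Together, a), b) and c) say that $(u_1,u_2)$ is resonant, which is excluded.
Therefore $\nabla_b\psi$ vanishes identically. The flow is then
$(p+t\psi_q,\ q+t\psi_p,\ b)$, with $\psi_p$ and $\psi_q$ constant along it.
So $J$ is a polynomial in $t$, and (\ref{div}) forces
$\beta\psi_p+\alpha\psi_q=0$. As $\beta\ne0$, equation (\ref{eik}) gives
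$\psi_p=\pm\alpha$. This means that $\partial_pf$ or $\partial_pg$ vanishes,
that is $X_{11}=0$ almost surely or $Y_{11}=0$ almost surely. Since $Z_{11}>0$,
the integer $1$ is a cut.
\end{proof}

We next show that each resonance produces a new factorization. Two of the cases
are expected: for $u_{i+1}=\frac d2$ we use the rule
$R_s\star R_{s'}=R_{s+s'}$, and for $u_{i+1}=u_i-\frac d2$ the Bartlett
decomposition in another frame.

\begin{theorem}\label{exotic}
If $u_r>0$, or if some pair $(u_i,u_{i+1})$ of positive coordinates is
resonant, then $R_s$ does not have unique factorization.
\end{theorem}
\begin{proof}
If $u_r>0$, then $\rho_r$ is the convolution square of the measure obtained on
replacing $u_r$ by $u_r/2$, and this measure is a new factor.

For a resonant pair, we begin with $r=2$, $i=1$. Given $\gamma>0$ and a measure
$\lambda$ on $\F$, let $[\gamma,\lambda]$ be the image of
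$a^{\gamma-1}da\,\lambda(d\zeta)$ by $(a,\zeta)\mapsto\xi\xi^*$, where
$\xi=\sqrt a\,(1,\zeta)$. With $y=e^{(q-p)/2}$, its Laplace transform is
\[
\Gamma(\gamma)\,e^{\gamma q}\,\Phi,\qquad
\Phi=\int(y^2+|\zeta-b|^2)^{-\gamma}\lambda(d\zeta).
\]
As $e^{s_1p+s_2q}=e^{(s_1+s_2)q}y^{-2u_1}$, two such measures $[\gamma,\lambda]$
and $[\gamma',\lambda']$ factorize $R_s$, up to a constant, as soon as
\begin{equation}\label{need}
\gamma+\gamma'=u_1+u_2+\frac d2,\qquad\Phi\Phi'\propto y^{-2u_1}.
\end{equation}

If $u_2=\frac d2$, take $\gamma=\gamma'=(u_1+d)/2$ and
$\lambda=\lambda'=d\zeta$. Then $\Phi=\Phi'\propto y^{-u_1}$.

If $u_2=u_1+\frac d2-j$ with $j\in\{1,\dots,d\}$, the inequality in (\ref{res})
says that $\varepsilon=u_1-\frac j2$ is positive. Write
$\zeta=(\zeta',\zeta'')\in\R^{d-j}\times\R^j$, and likewise for $b$. Take
\[
\gamma=\varepsilon+\frac{d-j}2,\quad\lambda=d\zeta'\,\delta_0(d\zeta''),\qquad
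\gamma'=\varepsilon+\frac{d+j}2,\quad\lambda'=|\zeta''|^{2\varepsilon}d\zeta .
\]
Integrating in $\zeta'$, we get $\Phi\propto(y^2+|b''|^2)^{-\varepsilon}$ and
\[
\Phi'\propto\int_{\R^j}
\frac{|\zeta''|^{2\varepsilon}\,d\zeta''}{(y^2+|\zeta''-b''|^2)^{j+\varepsilon}}
\propto y^{-j-2\varepsilon}(y^2+|b''|^2)^{\varepsilon}.
\]
For the last step, the inversion $\zeta''\mapsto\zeta''/|\zeta''|^2$ turns the
integral into that of
$(1-2\zeta''\cdot b''+(y^2+|b''|^2)|\zeta''|^2)^{-j-\varepsilon}$, and one
completes the square.

If $u_2=u_1+\frac d2$, take $\gamma=\gamma'=u_1+\frac d2$, and let $\lambda$,
$\lambda'$ be the restrictions of $|\operatorname{Re}\zeta|^{u_1}d\zeta$ to the
half-spaces $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\zeta<0$. Put
$b_1=\operatorname{Re}b$ and $R=(y^2+b_1^2)^{1/2}$. Integrating in the
imaginary part of $\zeta$ and setting $\operatorname{Re}\zeta=t^2$, we get
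\[
\Phi\propto\int_0^\infty\big((t-R/t)^2+2(R-b_1)\big)^{-u_1-\frac12}dt
\propto(R-b_1)^{-u_1},
\]
by the Cauchy--Schl\"omilch formula
$\int_0^\infty\phi((t-R/t)^2)dt=\int_0^\infty\phi(t^2)dt$. In the same way
$\Phi'\propto(R+b_1)^{-u_1}$. So (\ref{need}) holds in all three cases.

For general $r$ and $i$, replace the column $\xi\in\F^2$ by
$(0,\dots,0,\xi,v)$, where $v$ carries the Lebesgue measure of $\F^{r-i-1}$. By
Gaussian integration in $v$, the new Laplace transform is the old one, taken at
a Schur complement of $\theta$ and multiplied by a function which does not
depend on the measure. Up to constants, $\rho_i$ and $\rho_{i+1}$ arise in this
same way from the two column measures of size two. We thus obtain
$\rho_i\star\rho_{i+1}=\mu\star\nu$, where both $\mu$ and $\nu$ are carried by
the matrices whose only pivot is $i$, and $0\in\operatorname{supp}\mu$. If
$\mu=c\,\delta_a\star\rho_A$, then $a=0$ and $A=\{i\}$. Dividing Laplace
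transforms, $\nu$ would be proportional to $\rho_{i+1}$, which is false.
\end{proof}

We now consider a tight factorization of any size $n\ge2$, with $\rk X=k$ and
$\rk Y=n-k$. Until Theorem \ref{long} we suppose that
\begin{equation}\label{ratio}
\Lambda=\min_iu_i\ge1,\qquad\max_iu_i\le M\Lambda,
\end{equation}
and the constants implied by $O(\cdot)$ depend only on $n$ and $M$. Note that
$\Lambda\le s_i\le(M+2n)\Lambda$.

For $\theta\in\Omega$, let $x_\theta=-\nabla\log f(\theta)$ and
$y_\theta=-\nabla\log g(\theta)$ be the means of the probabilities proportional
to $e^{-\langle\theta,x\rangle}\mu(dx)$ and
$e^{-\langle\theta,y\rangle}\nu(dy)$. Write $\theta^{-1}=LL^*$, with $L$ lower
triangular with positive diagonal, and let $S=\operatorname{diag}(s)=E(Z)$.
Since $\Delta_s(LxL^*)=\Delta_s(LL^*)\Delta_s(x)$, the images of $\mu$ and
$\nu$ by $x\mapsto L^{-1}xL^{*-1}$ form, after normalization, another tight
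factorization of $R_s$. In particular $z_\theta=x_\theta+y_\theta=LSL^*$. We
define $\Pi(\theta)$ by
\[
x_\theta=LS^{1/2}\,\Pi(\theta)\,S^{1/2}L^* .
\]
Then $0\le\Pi(\theta)\le e$, and $\Pi(\theta)$ is the matrix $\Pi(e)$ of the
transformed factorization. Exchanging $\mu$ and $\nu$ replaces $\Pi$ by
$e-\Pi$.

\begin{proposition}\label{proj}
i) For every $\theta$, $\Pi(\theta)$ is within $O(1/\Lambda)$ of an orthogonal
projection of rank $k$.

ii) If $I(X)=A$ with positive probability, there is a $\theta$ such that
$\Pi(\theta)_{ii}=\mathbf 1_A(i)+O(1/\Lambda)$ for all $i$.
\end{proposition}
\begin{proof}
i) We may take $\theta=e$ and $\Lambda$ large. Put
$\tilde X=S^{-1/2}XS^{-1/2}$, define $\tilde Y$ and $\tilde Z$ likewise, and
let $W=\tilde Z-e$. The description of the columns of $Z$ gives $E(W)=0$ and
$E\|W\|^4=O(\Lambda^{-2})$. By independence,
\begin{equation}\label{var}
E\|\tilde X-\Pi\|^2+E\|\tilde Y-(e-\Pi)\|^2=E\|W\|^2=O(1/\Lambda).
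\end{equation}
The ranks of $Q=\tilde Z^{-1/2}\tilde X\tilde Z^{-1/2}$ and of $e-Q$ have sum
$n$. So $Q$ is a projection and $\tilde X\tilde Z^{-1}\tilde Y=0$. From
$e=\tilde Z^{-1}+W-\tilde Z^{-1}W^2$ we deduce
\[
\tilde X\tilde Y=\tilde XW\tilde Y-\tilde Z^{1/2}QW^2(e-Q)\tilde Z^{1/2}.
\]
The last term has expectation $O(1/\Lambda)$. Moreover
\[
E(\tilde XW\tilde Y)=E\big((\tilde X-\Pi)W\tilde Y\big)
+\Pi\,E\big(W(\tilde Y-e+\Pi)\big)=O(1/\Lambda),
\]
by (\ref{var}), the Cauchy--Schwarz inequality and $0\le\tilde Y\le\tilde Z$.
Hence $\Pi(e-\Pi)=E(\tilde X\tilde Y)=O(1/\Lambda)$, and each eigenvalue of
$\Pi$ is within $O(1/\Lambda)$ of $0$ or $1$. By (\ref{var}), $\Pi$ is close to
a matrix of rank $k$ and $e-\Pi$ to a matrix of rank $n-k$. So exactly $k$
eigenvalues are close to $1$.

ii) A matrix $x$ with $I(x)=A$ can be written $U(x)D(x)U(x)^*$, where $D(x)$ is
diagonal and vanishes outside $A$, and $U(x)$ is lower triangular with unit
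diagonal, its columns outside $A$ being those of $e$. Choose a set
$B\subset\{x:\ I(x)=A\}$ with $\mu(B)>0$ on which $x$ and $U(x)$ are bounded.
Let $N=dn(n-1)/2$. Below, $c_1$, $c_2$, $c_3$ are positive constants which may
depend on $\mu$ and $B$, but not on $\varepsilon\in\,]0,1[$.

By the pigeonhole principle, there is a $U\in U(B)$ such that the set
$B_\varepsilon=\{x\in B:\ \|U(x)-U\|\le\varepsilon\}$ has measure at least
$c_1\varepsilon^N$. Let $H_\delta$ be the diagonal matrix with entries $1$ on
$A$ and $\delta$ outside $A$, and let $\theta_\delta$ correspond to
$L=UH_\delta$. For $x\in B_\varepsilon$ and $i\notin A$, the entry
$(U^{-1}xU^{*-1})_{ii}$ is at most a constant times $\varepsilon^2$. So
$\langle\theta_\varepsilon,x\rangle$ is bounded on $B_\varepsilon$, uniformly
in $\varepsilon$. Thus $f(\theta_\varepsilon)\ge c_2\varepsilon^N$, while
$f(\theta_1)\le c_3$. On the other hand
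\[
\frac{d\log f(\theta_\delta)}{d\log\delta}
=2\sum_{i\notin A}s_i\,\Pi(\theta_\delta)_{ii}.
\]
For $\varepsilon$ small, the mean value theorem gives a $\delta$ at which this
is at most $N+1$. There $\Pi_{ii}=O(1/\Lambda)$ for $i\notin A$. The estimate
for $i\in A$ follows from $\#A=k$, $\Pi_{ii}\le1$ and
$\tr\Pi=k+O(1/\Lambda)$.
\end{proof}

The diagonal of $\Pi$ thus comes close to the indicator of every possible set
of pivots. The following proposition limits its passage from one such set to
another.

\begin{proposition}\label{gap}
There is a constant $C_0(n,M)$ with the following property. Suppose that
(\ref{ratio}) holds and that $\max_j|u_j-u_{j+1}|\ge C_0$, and let
$m\in\{1,\dots,n-1\}$ maximize $|s_m^{-1}-s_{m+1}^{-1}|$. Then, for every tight
factorization and every $\theta\in\Omega$,
\[
\sum_{i\le m}\Pi(\theta)_{ii}\notin\mathbb Z+\tfrac12 .
\]
\end{proposition}
\begin{proof}
Otherwise there is a sequence of counterexamples with
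$\max_j|u_j-u_{j+1}|\to\infty$, and hence $\Lambda\to\infty$. After a
triangular transformation, the conclusion fails at $\theta=e$. Passing to a
subsequence, we may suppose that $k$ and $m$ are fixed, that $S/\Lambda$ has a
limit $\bar S$, and that the limits
\[
\omega_j=\lim\frac{s_j^{-1}-s_{j+1}^{-1}}{|s_m^{-1}-s_{m+1}^{-1}|},
\qquad1\le j<n,
\]
exist. We have $|\omega_m|=1$ and
\begin{equation}\label{scale}
\Lambda^2|s_m^{-1}-s_{m+1}^{-1}|\ge(M+2n)^{-2}\max_j|s_j-s_{j+1}|\to\infty .
\end{equation}

\emph{Step 1: convergence of the means.} Let $\Omega'=\frac12e+\Omega$. On
$\Omega'+iV$ the function $f$ is holomorphic and has no zero, and
\[
|f|\le f(e/2)\le f(e/2)g(e/2)=2^{s_1+\dots+s_n}.
\]
The functions $\Lambda^{-1}\log f$ vanish at $e$, and their real parts have a
common upper bound, so they form a locally bounded family. Along a subsequence,
$x_\theta/\Lambda$, $y_\theta/\Lambda$ and $\Pi(\theta)$ converge in
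$C^\infty(\Omega')$ to limits $\bar x_\theta$, $\bar y_\theta$ and
$\bar\Pi(\theta)$. The first two are gradients, and by Proposition \ref{proj}
the third is a projection of rank $k$.

\emph{Step 2: an identity for the limit.} Let $\Pi^\flat$ be the spectral
projection of $\Pi$ for the eigenvalues greater than $\frac12$. It also tends
to $\bar\Pi$ in $C^\infty(\Omega')$. Dropping the index $\theta$, put
\[
x^\flat=LS^{1/2}\Pi^\flat S^{1/2}L^*,\qquad y^\flat=z-x^\flat,\qquad
\mathcal E=x-x^\flat=y^\flat-y .
\]
By Proposition \ref{proj}, $\mathcal E$ is bounded on compact sets, uniformly
along the sequence. Given constant vectors $\xi_0$, $a_0$, define
\[
\xi=(e-z^{-1}x^\flat)\xi_0,\qquad a=x^\flat z^{-1}a_0,\qquad
\eta=\Lambda z^{-1}a .
\]
These fields converge in $C^\infty(\Omega')$. Since
$x^\flat z^{-1}x^\flat=x^\flat$, we have $x^\flat\xi=0$, $y^\flat\eta=0$ and
$\xi^*a=0$. Let $\partial_h$ denote the derivative in the direction $h\in V$.
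Differentiating the first two relations gives
$\xi^*(\partial_hx^\flat)\xi=\eta^*(\partial_hy^\flat)\eta=0$ for all $h$. As
$x$ is a gradient,
$\eta^*(\partial_{\xi\xi^*}x)\eta=\xi^*(\partial_{\eta\eta^*}x)\xi$. Therefore
\begin{equation}\label{weak}
-\Lambda^2a^*(\partial_{\xi\xi^*}z^{-1})a=\eta^*(\partial_{\xi\xi^*}z)\eta
=\xi^*(\partial_{\eta\eta^*}\mathcal E)\xi
-\eta^*(\partial_{\xi\xi^*}\mathcal E)\eta .
\end{equation}
An integration by parts shows that the integral of the right side against any
fixed test function on $\Omega'$ stays bounded. For the left side, put
$\Sigma_j(\theta)=L^{*-1}\sigma_jL^{-1}$, so that
\[
z^{-1}=s_n^{-1}\theta+\sum_{j<n}(s_j^{-1}-s_{j+1}^{-1})\Sigma_j(\theta).
\]
The first term contributes nothing, because $\xi^*a=0$. We divide (\ref{weak})
by the left side of (\ref{scale}) and pass to the limit. As $\xi_0$ and $a_0$
are arbitrary, we obtain, for every $\theta\in\Omega'$,
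\begin{equation}\label{limit}
\sum_{j<n}\omega_j\,a^*(\partial_{\xi\xi^*}\Sigma_j)(\theta)\,a=0
\qquad\mbox{if }\xi\in\ker\bar x_\theta,\ a\perp\ker\bar x_\theta .
\end{equation}

\emph{Step 3: restriction to a line.} Let $K=\ker\bar x_e$, $\xi\in K$ and
$a\perp K$. We claim that $\bar x$ is constant on the line $e+t\xi\xi^*$, for
small $t$. This is the usual property of degenerate gradient maps (compare
Hartman and Nirenberg [7]). Let $\xi(\theta)$ be the orthogonal projection of
$\xi$ on $\ker\bar x_\theta$. Then
$\xi(\theta)^*(\partial_h\bar x)\xi(\theta)=0$ for all $h$. As $\bar x$ is a
gradient, this says that its derivative in the direction
$\xi(\theta)\xi(\theta)^*$ is zero. So $\bar x$, and with it $\xi(\theta)$, is
constant along the integral curve of this field through $e$, which proves the
claim.

Since $L^{-1}$ is lower triangular, $a^*\Sigma_j(\theta)a$ is the minimum of
$(a+v)^*\theta(a+v)$ over the vectors $v$ with $\sigma_jv=0$. Hence
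\[
a^*\Sigma_j(e+t\xi\xi^*)a
=|\sigma_ja|^2+\frac{t\,|\xi^*\sigma_ja|^2}{1+t|\xi-\sigma_j\xi|^2},
\]
and (\ref{limit}) becomes, for small $t$,
\[
\sum_{j<n}\frac{\omega_j\,|\xi^*\sigma_ja|^2}{(1+t|\xi-\sigma_j\xi|^2)^2}=0 .
\]
The functions $(1+ct)^{-2}$, $c\ge0$, are linearly independent. If $i<i'$ are
the indices of two successive nonzero entries of $\xi$, the terms having the
same denominator as the $i$-th one are those with $i\le j<i'$, and for them
$\sigma_j\xi=\sigma_i\xi$. So
\begin{equation}\label{group}
(\omega_i+\dots+\omega_{i'-1})\,|\xi^*\sigma_ia|^2=0 .
\end{equation}

\emph{Step 4: conclusion.} Write $\bar\Pi$ for $\bar\Pi(e)$. We have
$K=\bar S^{-1/2}\ker\bar\Pi$. For a dense set of $\xi\in K$, the nonzero
entries of $\xi$ are therefore those with index in
$E_0=\{i:\ \bar\Pi_{ii}<1\}$. If $i<i'$ are successive elements of $E_0$,
(\ref{group}) shows that either $\omega_i+\dots+\omega_{i'-1}=0$ or
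$\sigma_iK\subset K$. In the second case $\sigma_i$ commutes with $\bar\Pi$,
and $N_i=\sum_{j\le i}\bar\Pi_{jj}$ is an integer. Exchanging $\mu$ and $\nu$,
we get the same alternative for $E_1=\{i:\ \bar\Pi_{ii}>0\}$.

Now $N_0=0$ and $N_n=k$, while $N_m$ is not an integer. Let
$\{i_0,\dots,i_1-1\}$ be the largest interval containing $m$ on which $N_i$ is
not an integer. Then $0<\bar\Pi_{i_0i_0}<1$, so $i_0\in E_0\cap E_1$. Each $i$
with $i_0<i\le i_1$ lies in $E_0$ or in $E_1$. Adding the relations for the
successive elements of that set between $i_0$ and $i$, we find
$\omega_{i_0}+\dots+\omega_{i-1}=0$. As this holds for all such $i$, we get
$\omega_m=0$, a contradiction.
\end{proof}

\begin{theorem}\label{long}
For $n\ge2$ and $M\ge1$ there is a constant $C(n,M)$, nondecreasing in $n$,
with the following property. In a tight factorization of size $n$ with
$\max u_i\le M\min u_i$, every $j$ such that $|u_j-u_{j+1}|\ge C(n,M)$ is a
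cut.
\end{theorem}
\begin{proof}
Suppose that such a $j$ exists. Then $\Lambda\ge C(n,M)/M$. We take $C(n,M)$ so
large that (\ref{ratio}) and Proposition \ref{gap} apply, and that the errors
in Proposition \ref{proj} ii) are less than $1/(2n)$. Let $m$ be as in
Proposition \ref{gap}. As $\Omega$ is connected, there is an integer $k'$ such
that
\[
\Big|\sum_{i\le m}\Pi(\theta)_{ii}-k'\Big|<\frac12
\qquad\mbox{for all }\theta\in\Omega .
\]
By Proposition \ref{proj} ii), every value $A$ taken by $I(X)$ with positive
probability satisfies $\#(A\cap[1,m])=k'$. So $\rk P_m(X)=k'$ almost surely.
The same argument with $e-\Pi$ gives $\rk P_m(Y)=m-k'$, and $m$ is a cut.

If $m=j$, in particular if $n=2$, the proof is finished. Otherwise we apply
Proposition \ref{cuts} ii) to whichever of $\{1,\dots,m\}$ and
$\{m+1,\dots,n\}$ contains $j$ and $j+1$, and we conclude by induction on $n$.
\end{proof}

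We return to an arbitrary element of $\Xi$, and we gather the preceding results
into the main theorem.

\begin{theorem}\label{main}
Let $r\ge2$, $M\ge1$ and $s\in\Xi$. Suppose that in every block of length at
least three one has $\max u_i\le M\min u_i$ and, for any three consecutive
indices of the block,
\[
\max\big(|u_{i-1}-u_i|,\ |u_i-u_{i+1}|\big)\ge C(r,M).
\]
Then $R_s$ has unique factorization if and only if $u_r=0$ and no pair
$(u_i,u_{i+1})$ of positive coordinates is resonant.
\end{theorem}
\begin{proof}
The conditions are necessary by Theorem \ref{exotic}. Suppose that they hold,
and take a factorization of $R_s$. By Proposition \ref{zero}, an integer $m$
can fail to be a cut only if $m$ and $m+1$ lie in the same block. In
particular, each block lies between two cuts, and Proposition \ref{cuts} ii)
attaches to it a tight factorization. By Theorem \ref{long}, inside a block of
length at least three, every $m$ with $|u_m-u_{m+1}|\ge C(r,M)$ is a cut.

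By hypothesis, for each remaining $m$ both $m-1$ and $m+1$ are now known to be
cuts. Proposition \ref{cuts} ii) gives a tight factorization of size two with
parameters $(u_m,u_{m+1})$, and Theorem \ref{two} shows that $m$ is a cut as
well. We conclude by Proposition \ref{cuts} i).
\end{proof}

\begin{corollary}
a) Let $s$ satisfy the hypothesis and the two conditions of Theorem \ref{main}.
Then, up to translations and constants, $R_s$ has exactly $2^{\#I}$ factors. If
$X$ and $Y$ are independent and $Z=X+Y$ has the law $e^{-\tr x}R_s(dx)$, there
are $a\in V$ and $A\subset I$ such that
$X=a+\sum_{i\in A}\ell_i(Z)\ell_i(Z)^*$ almost surely.

b) Fix a nonempty set $I\subset\{1,\dots,r-1\}$. The proportion, for the
Lebesgue measure, of the vectors $(u_i)_{i\in I}\in\,]0,T]^I$ for which $R_s$
has unique factorization tends to $1$ as $T\to\infty$.
\end{corollary}
\begin{proof}
a) The measures $\rho_A$ have different sets of pivots, and the preceding proof
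shows that Proposition \ref{cuts} i) applies.

b) The proportion of vectors with $\max u_i>M\min u_i$ does not depend on $T$
and tends to $0$ as $M\to\infty$. For fixed $M$, the proportion of those having
two coordinates within $C(r,M)$ of each other tends to $0$ as $T\to\infty$. The
resonant vectors form a null set.
\end{proof}

\begin{remark}
a) The hypothesis of Theorem \ref{main} is empty when no three consecutive
$u_i$ are positive. With Theorem \ref{exotic}, this settles the question for
all $s\in\Xi$ when $r\le3$. For real matrices, resonance means that
$u_{i+1}=\frac12$ or $|u_{i+1}-u_i|=\frac12$.

b) The singular Wishart case with $n\ge2$ degrees of freedom corresponds to
$u=(\frac{nd}2,\dots,d,\frac d2,0,\dots,0)$, where all the consecutive positive
pairs are resonant. Its many factorizations are thus exceptional among Riesz
measures.

c) The constant $C(r,M)$ comes from a compactness argument and is not explicit.
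We have not proved the sufficiency of the two conditions for long blocks which
violate the hypothesis of Theorem \ref{main}, and we do not know whether
further resonances occur there.
\end{remark}

\noindent\textbf{References}\\
$[1]$ J. Bochnak, M. Coste, M.-F. Roy. (1998). Real algebraic geometry,
Springer.\\
$[2]$ \'E. Cartan. (1938). Familles de surfaces isoparam\'etriques dans les
espaces \`a courbure constante. Ann. Mat. Pura Appl. 17, 177-191.\\
$[3]$ A. Dharamshi, A. Neufeld, L.L. Gao, J. Bien, D. Witten. (2024).
Decomposing Gaussians with unknown covariance. arXiv:2409.11497.\\
$[4]$ J. Faraut, A. Kor\'anyi. (1994). Analysis on symmetric cones, Oxford
Univ. Press.\\
$[5]$ S.G. Gindikin. (1964). Analysis in homogeneous domains. Russian Math.
Surveys 19, 1-89.\\
$[6]$ P. Graczyk, H. Ishi. (2014). Riesz measures and Wishart laws associated
to quadratic maps. J. Math. Soc. Japan 66, 317-348.\\
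$[7]$ P. Hartman, L. Nirenberg. (1959). On spherical image maps whose Jacobians
do not change sign. Amer. J. Math. 81, 901-920.\\
$[8]$ A. Hassairi, S. Lajmi. (2017). Singular Riesz measures on symmetric
cones. arXiv:1705.04057.\\
$[9]$ H. Ishi. (2000). Positive Riesz distributions on homogeneous cones. J.
Math. Soc. Japan 52, 161-186.\\
$[10]$ G. Letac, H. Massam. (2011). Existence and non-existence of the
non-central Wishart distributions. arXiv:1108.2849.\\
$[11]$ P. L\'evy. (1948). The arithmetical character of the Wishart
distribution. Proc. Cambridge Philos. Soc. 44, 295-297.\\
$[12]$ S.D. Peddada, D.St.P. Richards. (1991). Proof of a conjecture of M.L.
Eaton on the characteristic function of the Wishart distribution. Ann. Probab.
19, 868-874.\\
$[13]$ D.N. Shanbhag. (1974). An extension of L\'evy's result concerning
indecomposability of the Wishart distribution. Proc. Cambridge Philos. Soc. 75,
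109-113.

\end{document}
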